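# Order- and Coordinate-Independent Ellipsoids Containing the $p$-Sum of Ellipsoids, with Application to Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the $p$-sum of ellipsoids in $\mathbb R^d$, $d\ge2$, can be bounded from outside, two summands at a time, by a rule whose output depends neither on the order of summation nor on the coordinates. The minimum volume rule fails the first requirement, and the minimum trace rule fails the second. We determine all such rules, assuming continuity only on pairs of balls. Among the rules that add balls exactly, there is none for $p>2$ and precisely one for $1\le p\le2$, with a single exception: the Minkowski sum in $\mathbb R^3$ admits a second. The exceptional rule always returns an ellipsoid tangent to the sum. These results follow from a classification of the associative, congruence-covariant operations on positive definite matrices that needs neither monotonicity nor commutativity. Each of the outer rules turns the ellipsoidal reach set recursion of a linear system into a Lyapunov recursion. This gives an exact spectral condition for such a calculus to keep the reach sets bounded.

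## I. Introduction

Ellipsoidal methods in estimation and control repeatedly replace a sum of two ellipsoids by one ellipsoid containing it [1]–[3]. The sum is usually the Minkowski sum, which is the case $p=1$ of Firey's $p$-sum [4]. Halder [5] constructed outer ellipsoids for general $p$, optimized them for trace and for volume, and treated many summands by applying the two-summand algorithm pairwise.

The $p$-sum itself is associative and commutes with linear changes of coordinates. Its standard approximations each lose one of these properties. For $p=1$, the minimum trace rule is associative, but its output depends on the units chosen for the state variables. The minimum volume rule is independent of coordinates, but applying it pairwise is suboptimal [6], and [5, Table I] reports an error that grows with the number of summands. In this paper, we ask which outer rules, if any, keep both properties.

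The answer is rigid. Suppose that the rule adds balls exactly. For $p>2$ no such rule exists. For $1\le p\le 2$, the shape matrices $Q_1,\dots,Q_n$ must be combined into

$$Q=(\det M)^{\frac{2-p}{pd}}M,\qquad M=\sum_{i=1}^n(\det Q_i)^{\frac{p-2}{2d}}Q_i. \tag{1}$$

The only exception is $(d,p)=(3,1)$, where there is exactly one other choice,

$$Q=\operatorname{adj}\Big(\sum_{i=1}^n\sqrt{\det Q_i}\;Q_i^{-1}\Big), \tag{2}$$

with $\operatorname{adj}$ denoting the adjugate.

The closest earlier result is due to Gardner, Hug and Weil [9]. They proved that, with three trivial exceptions, the $p$-sums are the only continuous, associative, $GL(d)$-covariant operations on origin-symmetric compact convex sets. Their continuity hypothesis includes lower-dimensional sets, and it forces the operation to commute with projections. That route is closed here, because (2), and (1) with $p<2$, blow up as a summand flattens. A discontinuous associative operation built from John ellipsoids appears in [10, Example 5.4], but on ellipsoids it is just the $2$-sum. On the matrix side, the axiomatic theories of series and parallel addition [11] and of operator connections [12] rest on order inequalities, which we do not assume. Order independence can also be obtained by optimizing over all summands at once [6], [7], and it has been studied for sequential covariance intersection [8]. To our knowledge, neither the outer rules (1)–(2) nor their uniqueness has appeared before.

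There are two main contributions. We construct two one-parameter families of associative, covariant rules and find exactly when they contain the $p$-sum (Section III). We then prove that there are no others, apart from rules that ignore one of their arguments whenever the two volumes agree (Section IV). Section V applies this to reach sets, and Section VI bounds the approximation error uniformly in the number of summands.

## II. Preliminaries

### 1) Ellipsoids and $p$-sums

Throughout, $d\ge2$. Let $\mathbb S^d_+$ be the set of positive definite $d\times d$ matrices, and let $\mathcal D\subset\mathbb S^d_+$ be the diagonal ones. The ellipsoid $\mathcal E(A)=\{x:x^\top A^{-1}x\le1\}$ has support function $h_A(y)=(y^\top Ay)^{1/2}$. For $1\le p\le\infty$, the $p$-sum $\mathcal E(A)+_p\mathcal E(B)$ is the convex body with support function $(h_A^p+h_B^p)^{1/p}$, read as a maximum if $p=\infty$. As in [5], all ellipsoids are centered at the origin.

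An invertible matrix $T$ maps $\mathcal E(A)$ to $\mathcal E(T[A])$, where $T[A]:=TAT^\top$. Every pair in $\mathbb S^d_+$ has the form $(T[I],T[D])$ with $D\in\mathcal D$. We separate size from shape by writing

$$\rho(A):=(\det A)^{1/(2d)},\qquad \widehat A:=A/\rho(A)^2. \tag{3}$$

We will use Minkowski's determinant inequality [13, Section 7.8]: for $M,N\in\mathbb S^k_+$,

$$\det(M+N)^{1/k}\ge(\det M)^{1/k}+(\det N)^{1/k}, \tag{4}$$

with equality if and only if $M$ and $N$ are proportional.

### 2) Rules

**Definition 1.** A *rule* is a map $*:\mathbb S^d_+\times\mathbb S^d_+\to\mathbb S^d_+$. It is

- *associative* if $(A*B)*C=A*(B*C)$;
- *covariant* if $T[A]*T[B]=T[A*B]$ for all invertible $T$;
- *$p$-outer* if $\mathcal E(A*B)\supseteq\mathcal E(A)+_p\mathcal E(B)$;
- *exact on balls* if this inclusion is an equality when $A$ and $B$ are multiples of $I$.

Let $*$ be covariant. An orthogonal matrix that fixes $A$ and $B$ also fixes $A*B$. Using sign changes, we see that $\mathcal D$ is closed under $*$. Taking $T=D^{1/2}$ gives

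$$D\,(D_1*D_2)=(DD_1)*(DD_2),\qquad D,D_1,D_2\in\mathcal D. \tag{5}$$

Juxtaposition always denotes the ordinary matrix product. The multiples of $I$ are also closed under $*$. Hence there is a positive function $m$, homogeneous of degree one, such that

$$(a^2A)*(b^2A)=m(a,b)^2A,\qquad a,b>0,\quad A\in\mathbb S^d_+. \tag{6}$$

**Assumption 1.** The function $m$ is continuous.

This is our only regularity hypothesis. It holds automatically for rules that are exact on balls.

## III. Parameterized Outer Ellipsoids

For real $q\ne0$, define

$$\Phi_q(A):=\rho(A)^q\widehat A,\qquad\Psi_q(A):=\rho(A)^q\widehat A^{-1}. \tag{7}$$

Both matrices have determinant $\rho(A)^{qd}$. Thus both maps are bijections of $\mathbb S^d_+$, with

$$\Phi_q^{-1}(M)=(\det M)^{\frac{2-q}{qd}}M,\qquad\Psi_q^{-1}(M)=(\det M)^{\frac{2+q}{qd}}M^{-1}. \tag{8}$$

We transport matrix addition through them:

$$A\oplus_qB:=\Phi_q^{-1}\big(\Phi_q(A)+\Phi_q(B)\big),\qquad A\boxplus_qB:=\Psi_q^{-1}\big(\Psi_q(A)+\Psi_q(B)\big). \tag{9}$$

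These rules are associative and commutative, and have $m(a,b)=(a^q+b^q)^{1/q}$. They are covariant because a change of coordinates acts linearly on the transformed matrices:

$$\Phi_q(T[A])=|\det T|^{\frac{q-2}d}\,T[\Phi_q(A)],\qquad\Psi_q(T[A])=|\det T|^{\frac{q+2}d}\,T^{-\top}[\Psi_q(A)]. \tag{10}$$

For $d=2$, the matrix $\widehat A^{-1}$ is $\widehat A$ rotated by a right angle, so $\boxplus_q=\oplus_q$. For $d\ge3$ the two rules differ. Indeed, take $D\in\mathcal D$ with three distinct entries. The entries of $I\oplus_qD$ are an affine function of those of $D$, while the entries of $I\boxplus_qD$ are a strictly concave function of them.

Containment will come from the following lemma.

**Lemma 1.** Let $V$ be a $d\times k$ matrix of rank $k\ge1$, and let $0<\theta\le1$. Then

$$f(M):=(\det M)^{(1-\theta)/d}\,\det(V^\top MV)^{\theta/k} \tag{11}$$

satisfies $f(M+N)\ge f(M)+f(N)$ on $\mathbb S^d_+$. If $\theta<1$, equality requires $M$ and $N$ to be proportional. If $\theta=1$, equality holds exactly when $V^\top MV$ and $V^\top NV$ are proportional.

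*Proof.* Apply (4) to both determinants. Then use Hölder's inequality in the form $(a+a')^{1-\theta}(b+b')^\theta\ge a^{1-\theta}b^\theta+a'^{\,1-\theta}b'^{\,\theta}$. The equality statements follow from the equality case of (4). ∎

**Theorem 1.** Let $1\le p\le\infty$. The rule $\oplus_q$ is $p$-outer if and only if $0<q\le\min\{p,2\}$. The rule $\boxplus_q$ is $p$-outer if and only if $0<q\le\min\{p,\frac2{d-1}\}$.

*Proof.* For necessity, $A=B=I$ gives $2^{1/q}\ge2^{1/p}$, so $0<q\le p$. A $p$-outer rule also has $I*B\succeq I$ for all $B$. Let $\Phi_q(B)$, respectively $\Psi_q(B)$, tend to $\operatorname{diag}(1,0,\dots,0)$. By (8),

$$(I\oplus_qB)_{22}\to2^{\frac{2-q}{qd}},\qquad(I\boxplus_qB)_{11}\to2^{\frac{2+q}{qd}-1}.$$

These limits are at least $1$ only if $q\le2$ and $q\le2/(d-1)$, respectively.

For sufficiency, fix a unit vector $y$. Let the $d-1$ columns of $V$ be an orthonormal basis of $y^\perp$, so that $y^\top\operatorname{adj}(M)y=\det(V^\top MV)$. By (8),

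$$h_A(y)^q=\begin{cases}(\det M)^{\frac{2-q}{2d}}\,(y^\top My)^{q/2},&M=\Phi_q(A),\\[2pt](\det M)^{\frac{2-q(d-1)}{2d}}\,\det(V^\top MV)^{q/2},&M=\Psi_q(A).\end{cases} \tag{12}$$

The first line is (11) with $k=1$ and $\theta=q/2$. The second is (11) with $k=d-1$ and $\theta=q(d-1)/2$. In the stated ranges $\theta\le1$, so Lemma 1 and $q\le p$ give

$$h_{A*B}\ge(h_A^q+h_B^q)^{1/q}\ge(h_A^p+h_B^p)^{1/p}. \tag{13}$$

∎

**Remark 1.** Formula (1) is $\oplus_p$, and (2) is $\boxplus_1$ for $d=3$. The rule $\oplus_2$ is ordinary addition, and $\boxplus_{-2}$ is parallel addition. The matrix $A\oplus_1B$ is a multiple of the classical bound $Q(\beta)=(1+1/\beta)A+(1+\beta)B$ [2], [5], taken at $\beta=\rho(A)/\rho(B)$. The substitution $A\mapsto\sqrt{\det A}\,A^{-1}$ in (2) is familiar in another setting, as the passage from a Riemannian metric to a conductivity [14].

## IV. Uniqueness of the Parameterization

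Call a rule *one-sided* if $A*B=A*A$ whenever $\det A=\det B$, or if $A*B=B*B$ whenever $\det A=\det B$. An example is $A*B=A$. We will show that every other associative, covariant rule appears in (9). In this section, $*$ is associative, covariant, and satisfies Assumption 1. We write

$$X_t:=\operatorname{diag}(e^t,e^{-t},1,\dots,1).$$

### A. Consequences of Symmetry

**Lemma 2.** Let $\lesssim$ be a reflexive and transitive relation on $\mathbb S^d_+$ that is preserved by every map $T[\cdot]$.

(i) If $D\in\mathcal D$ and $I\lesssim D$, then $D\lesssim(\det D)I$.

(ii) If $\lesssim$ is symmetric and relates two non-proportional matrices, then it relates any two matrices of equal determinant.

*Proof.* The set $\mathcal G=\{D\in\mathcal D:I\lesssim D\}$ is closed under permutations of the entries. If $D'\in\mathcal G$, then $D\lesssim DD'$ for every $D\in\mathcal D$, so $\mathcal G$ is also closed under products. The product of the $d$ cyclic shifts of $D$ is $(\det D)I$, which proves (i).

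For (ii), we may take $D\in\mathcal G$ with $D_{11}\ne D_{22}$. Let $U_\phi$ rotate the first coordinate plane by the angle $\phi$. Then $D\lesssim I\lesssim U_\phi[D]$. The pair $(D,U_\phi[D])$ is congruent to $(I,X_{t(\phi)})$, where $t(\phi)\ge0$ is continuous, $t(0)=0$ and $t(\pi/2)>0$. Thus $\mathcal G$ contains $X_t$ for all small $t\ge0$. By products and permutations, it contains every element of $\mathcal D$ with determinant one. ∎

The next identities come from combining four matrices in two different ways.

**Lemma 3.** Suppose that $*$ is commutative, and put $Z_t:=X_t*X_{-t}$. Then

$$Z_sZ_u=Z_{s+u}*Z_{s-u}, \tag{14a}$$

$$Z_sZ_u=Z_t*Z_t\qquad\text{if }\cosh t=\cosh s\cosh u. \tag{14b}$$

*Proof.* Expanding $Z_sZ_u$ by (5) and regrouping gives (14a).

Swapping the first two coordinates shows that the first two diagonal entries of $Z_t$ agree. So $Z_t$ is fixed by every $U_\phi$. Consequently $P*P^{-1}=Z_t$ whenever $P=\operatorname{diag}(H,I_{d-2})$ with $H\in\mathbb S^2_+$, $\det H=1$ and $\operatorname{tr}H=2\cosh t$. For $\sigma,\tau\in\{\pm1\}$, let $P_{\sigma,\tau}$ be the matrix of this form with

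$$H=\begin{pmatrix}e^{\sigma u}\cosh s&\tau\sinh s\\ \tau\sinh s&e^{-\sigma u}\cosh s\end{pmatrix}.$$

Since $P_{-\sigma,-\tau}=P_{\sigma,\tau}^{-1}$, the four matrices combine under $*$ to $Z_t*Z_t$.

On the other hand, $P_{\sigma,1}$ and $P_{\sigma,-1}$ are the images under $X_{\sigma u/2}[\cdot]$ of two mutually inverse matrices whose blocks have trace $2\cosh s$. Hence $P_{\sigma,1}*P_{\sigma,-1}=Z_sX_{\sigma u}$. By (5), the four matrices also combine to $Z_sZ_u$. ∎

### B. Commutativity and Cancellation

**Lemma 4.** If $m(1,1)=1$, then $*$ is one-sided.

*Proof.* Here $A*A=A$ for all $A$. Suppose that $*$ is not one-sided. Write $A\le_1B$ if $A*B=B$, and $A\le_2B$ if $B*A=B$. Both relations satisfy the hypotheses of Lemma 2. If $A\le_jB\le_jA$, then $A$ and $B$ are proportional. Otherwise Lemma 2(ii), applied to the symmetric part of $\le_j$, would make $*$ one-sided.

The set $J=\{b>0:I\le_1b^2I\}$ is the range of $m(1,\cdot)$. It is therefore an interval containing $1$, and it is closed under products. So $J$ is $\{1\}$, $(0,1]$, $[1,\infty)$ or $(0,\infty)$.

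In the last case $m(a,b)=b$, and $\le_2$ is equality on multiples of $I$. If $I\le_2D\in\mathcal D$, Lemma 2(i) then gives $\det D=1$ and $D\le_2I$, whence $D=I$. Thus $\le_2$ is equality everywhere. Since $B\le_2A*B$, we get $A*B=B$, which is one-sided.

In the other three cases $\le_1$ is antisymmetric. Reversing the arguments of $*$, we find that $\le_2$ is antisymmetric too. Idempotence gives

$$A*B\le_1A*B*A\le_1A*B,\qquad B*A\le_2A*B*A\le_2B*A.$$

So $*$ is commutative, and Lemma 3 applies.

Fix $s>0$ and choose $u>0$ with $\cosh2s=\cosh^2s\,\cosh u$. Using (14b) twice gives $Z_{2s}=Z_s^2Z_u$. By (14a), $Z_{2s}\le_1Z_{2s}*Z_0=Z_s^2$. Hence $Z_u\le_1I$, and so $X_{\pm u}\le_1Z_u\le_1I$. Multiplying $X_{-u}\le_1I$ by $X_u$ gives $I\le_1X_u$. Antisymmetry now forces $X_u=I$, a contradiction. ∎

From here through Lemma 6, assume that $*$ is not one-sided. Then $m(1,1)\ne1$, and a classical result (Proposition 2 in the Appendix) gives $m(a,b)=(a^q+b^q)^{1/q}$ for some $q\ne0$. For $\lambda>0$ put $\lambda\circ A:=\lambda^{2/q}A$. Then

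$$(\lambda\circ A)*(\mu\circ A)=(\lambda+\mu)\circ A,\qquad\lambda\circ(A*B)=(\lambda\circ A)*(\lambda\circ B). \tag{15}$$

**Lemma 5.** For all $A,B$ and all sufficiently small $\varepsilon>0$, there is a $C\in\mathbb S^d_+$ with

$$B=C*(\varepsilon\circ A). \tag{16}$$

Moreover, $*$ is commutative, and $C*A=C*B$ implies $A=B$.

*Proof.* Write $A\lesssim B$ if (16) holds for some $C$ and $\varepsilon$. By (15), any smaller $\varepsilon$ then works too. The relation is reflexive, transitive, preserved by every $T[\cdot]$, and unaffected by rescaling either side. By Lemma 2(i) it is symmetric. By Lemma 2(ii), it relates either all pairs or only proportional pairs.

Suppose the latter. Then $A*B$ is always proportional to $B$. For $A,B$ of determinant one, write $(a\circ A)*(b\circ B)=f(a,b)\circ B$. By (15), $f$ is homogeneous and $f(a,b+b')=f(a,b)+b'$. Hence $f(a,b)=b+a\,c(A,B)$ for some number $c(A,B)$, with $c(A,A)=1$. Comparing $(A*B)*C$ with $A*(B*C)$ gives

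$$c(A,B)\,c(B,C)=c(A,C).$$

So $c(\widehat A,\widehat B)=1$ defines an invariant equivalence relation. It relates $X_1$ and $X_{-1}$, because $c(I,X_1)=c(I,X_{-1})$. By Lemma 2(ii), $c\equiv1$, which makes $*$ one-sided. This contradiction proves (16). The same argument proves its mirror image, $B=(\varepsilon\circ A)*C'$.

For commutativity, put $A_n=\frac1n\circ A$ and $B_n=\frac1n\circ B$. By (15), $B*A$ is the $n$-fold $*$-power of $B_n*A_n$. Therefore

$$A_n*B*A*B_n=(n+1)\circ(A_n*B_n)=A_n*A*B*B_n.$$

Given $L,R\in\mathbb S^d_+$, for large $n$ we can write $L=L'*A_n$ and $R=B_n*R'$. It follows that $L*B*A*R=L*A*B*R$. So the interior factors of any $*$-product can be permuted.

Now (16) and its mirror image let us write $A=E*A'*E$ and $B=E*B'*E$, with a common $E=\varepsilon\circ I$. Permuting interior factors gives $A*B=B*A$.

Finally, let $C*A=C*B$. By induction, $C*(n\circ A)=C*(n\circ B)$, so $(\frac1n\circ C)*A=(\frac1n\circ C)*B$ for every $n$. By (16), $L*A=L*B$ for every $L$. Thus $2\circ A=A*B=2\circ B$, and $A=B$. ∎

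### C. The Classification

We now look for a scalar function that turns $*$ into addition. The difficulty is to find one that depends on shape as well as volume. Fix $t_0>0$ with $\cosh t_0=2$.

**Lemma 6.** There is a function $\chi:\mathcal D\to(0,\infty)$ with $\chi(Z_{t_0})=4$ and

$$\chi(D*D')=\chi(D)+\chi(D'),\quad\chi(DD')=\chi(D)\chi(D'),\quad\chi(\lambda\circ D)=\lambda\chi(D). \tag{17}$$

*Proof. Step 1: an algebra.* By (15) and Lemma 5, the formal differences of elements of $(\mathcal D,*)$ form a real vector space $\mathcal A$, as in Rådström's construction [17]. The natural map $D\mapsto\langle D\rangle$ is injective, and

$$\langle D*D'\rangle=\langle D\rangle+\langle D'\rangle,\qquad\langle\lambda\circ D\rangle=\lambda\langle D\rangle.$$

By (5), the product $\langle D\rangle\langle D'\rangle:=\langle DD'\rangle$ extends bilinearly. This makes $\mathcal A$ a commutative algebra with unit $1=\langle I\rangle$, in which each $\langle D\rangle$ is invertible.

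If $A$ and $B$ in (16) are diagonal, then so is $C$, by sign changes and cancellation. Hence, for every $D\in\mathcal D$ and $v\in\mathcal A$,

$$\langle D\rangle+\varepsilon v\in\langle\mathcal D\rangle\quad\text{for all small }\varepsilon>0. \tag{18}$$

*Step 2: an idempotent.* Define $\zeta:[1,\infty)\to\mathcal A$ by $\zeta(\cosh t)=\frac12\langle Z_t\rangle$. Then $\zeta(1)=1$. Since $\cosh(s+u)+\cosh(s-u)=2\cosh s\cosh u$, Lemma 3 gives

$$\zeta(xy)=\zeta(x)\zeta(y),\qquad\zeta(x)+\zeta(y)=2\zeta\Big(\frac{x+y}2\Big).$$

Put $\eta=\zeta(2)-1$. The second identity gives $\zeta(n)=1+(n-1)\eta$ for positive integers $n$. Then $\zeta(4)=\zeta(2)^2$ reads $\eta^2=\eta$.

*Step 3: $\eta\ne0$.* Suppose that $\eta=0$. Then $\zeta=1$ on the positive integers, and so on all rationals in $[1,\infty)$. That is, $Z_t=2\circ I$ whenever $\cosh t$ is rational.

Let $\mathcal H$ consist of the matrices $\operatorname{diag}(H,I_{d-2})$ with $H\in\mathbb S^2_+$ rational and $\det H=1$. Any $M,N\in\mathcal H$ can be written as $M=T[I]$ and $N=T[X_t]$. Here $2\cosh t$ is the trace of the upper block of $M^{-1}N$, so it is rational. Since $T[X_{-t}]=MN^{-1}M$, we get

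$$N*(MN^{-1}M)=2\circ M.$$

For $A,C\in\mathcal H$, apply this with $(M,N)=(C,I)$, $(I,C^2)$ and $(A,C^{-2})$. Bracketing $I*C^2*C^{-2}*(AC^2A)$ in two ways gives

$$(3\circ I)*(AC^2A)=(2\circ C)*(2\circ A).$$

The right side is symmetric in $A$ and $C$, so cancellation gives $AC^2A=CA^2C$. Now take the upper blocks of $A$ and $C$ to be $\operatorname{diag}(2,\frac12)$ and $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The $(1,1)$ entries of the two sides are $20$ and $65/4$, a contradiction.

*Step 4: a character.* We use the standard extreme point argument for ordered algebras (cf. [18]). The algebra $\eta\mathcal A$ has unit $\eta$. The convex cone $\mathcal C=\eta\langle\mathcal D\rangle$ contains $\eta$ and is closed under products. It omits $0$, since $\eta\neq0$ and each $\langle D\rangle$ is invertible. By (18), all its points are algebraically interior in $\eta\mathcal A$.

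Let $\Sigma$ be the set of linear functionals $f$ on $\eta\mathcal A$ with $f\ge0$ on $\mathcal C$ and $f(\eta)=1$. It is nonempty by the Hahn–Banach separation theorem, and its members are strictly positive on $\mathcal C$. If $\eta\pm\varepsilon v\in\mathcal C$, then $|f(v)|\le1/\varepsilon$ on $\Sigma$. So $\Sigma$ is convex and compact under pointwise convergence. By the Krein–Milman theorem it has an extreme point $f$.

If $c$ and $\eta-c$ both lie in $\mathcal C$, then

$$f(v)=f(c)\,\frac{f(cv)}{f(c)}+f(\eta-c)\,\frac{f((\eta-c)v)}{f(\eta-c)}$$

expresses $f$ as a proper convex combination of members of $\Sigma$. Hence $f(cv)=f(c)f(v)$. Such elements $c$ span $\eta\mathcal A$, so $f$ is multiplicative. The function $\chi(D)=f(\eta\langle D\rangle)$ satisfies (17), and $\chi(Z_{t_0})=f(2\eta(1+\eta))=4$. ∎

**Theorem 2.** Let $d\ge2$. An associative, covariant rule satisfying Assumption 1 is either one-sided, or equals $\oplus_q$ or $\boxplus_q$ for some real $q\ne0$.

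*Proof.* Suppose that the rule is not one-sided, and take $\chi$ from Lemma 6. Since $\chi$ is multiplicative,

$$\chi\big(\operatorname{diag}(e^{x_1},\dots,e^{x_d})\big)=\exp\sum_{i=1}^da_i(x_i)$$

for additive functions $a_i:\mathbb R\to\mathbb R$, not yet known to be continuous. They are not all equal, for otherwise $\chi(Z_{t_0})=\chi(X_{t_0})+\chi(X_{-t_0})=2$.

Let $S$ be the cyclic shift matrix. The matrix $D*S[D]*\dots*S^{d-1}[D]$ is diagonal and fixed by $S$, so it is a multiple of $I$. It is therefore fixed by every permutation matrix $\Pi$. Applying $\chi$, we obtain

$$\sum_{k=0}^{d-1}\chi\big((\Pi S^k)[D]\big)=\sum_{k=0}^{d-1}\chi\big(S^k[D]\big),\qquad D\in\mathcal D.$$

Distinct characters of a group are linearly independent. Hence $\chi(\Pi[\cdot])$ is one of the characters $\chi(S^k[\cdot])$. The tuple $(a_1,\dots,a_d)$ thus has at most $d$ distinct rearrangements.

A value occurring exactly $k$ times, with $2\le k\le d-2$, would give at least $\binom dk>d$ rearrangements. If $d\ge3$ and all values were distinct, there would be $d!>d$. So all the $a_i$ agree except one, say $a_j$. Let $a$ be $a_j$ minus the common value. Since $D=\rho(D)^q\circ\widehat D$ and $\det\widehat D=1$,

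$$\chi(D)=\rho(D)^q\exp a(\log\widehat D_{jj}). \tag{19}$$

As $\chi(Z_{t_0})\ne2$, we have $j\in\{1,2\}$, and so $\chi(Z_t)=2\cosh a(t)$. By (14b),

$$\cosh a(t)=\cosh a(s)\cosh a(u)\qquad\text{if }\cosh t=\cosh s\cosh u.$$

Such a $u$ exists whenever $0\le s\le t$, so $|a(s)|\le|a(t)|$. An additive function bounded on an interval is linear, so $a(t)=\alpha t$. Finally, $\chi(Z_{t_0})=4$ says that $\cosh\alpha t_0=\cosh t_0$. Hence $\alpha=\pm1$.

By (19), $\chi(D)$ is $\Phi_q(D)_{jj}$ if $\alpha=1$, and $\Psi_q(D)_{jj}$ if $\alpha=-1$. Permuting coordinates shows that every diagonal entry of $\Phi_q$, respectively $\Psi_q$, turns $*$ into addition on $\mathcal D$. So $*$ agrees with $\oplus_q$ or $\boxplus_q$ on diagonal pairs, and by covariance on all pairs. ∎

### D. The Outer Rules

Call a $p$-outer rule *tangent* if, for every $A$ and $B$, the support functions of $\mathcal E(A*B)$ and of the $p$-sum agree at some $y\ne0$.

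**Theorem 3.** Let $d\ge2$ and $1\le p\le\infty$. The associative, covariant, $p$-outer rules satisfying Assumption 1 are exactly those listed in Theorem 1. Among them:

(a) None is exact on balls if $p>2$. If $p\le2$, the only one exact on balls is $\oplus_p$, except that for $(d,p)=(3,1)$ there are exactly two, $\oplus_1$ and $\boxplus_1$.

(b) The only tangent rules are $A+B$ for $p=2$, and $\boxplus_1$ for $(d,p)=(3,1)$.

(c) Every rule other than $A+B$ satisfies $\sup_{B\preceq I}\det(I*B)=\infty$.

(d) Every rule satisfies $A*B\succeq A+B$. In particular, $A+B$ is the smallest rule when $p\ge2$.

*Proof.* A $p$-outer rule has $I*X_t\succeq X_t$ and $X_t*I\succeq X_t$ for all $t$, so it is not one-sided. Theorems 1 and 2 give the list.

(a) Exactness on balls means $q=p$. For $\boxplus_p$ this requires $1\le p\le2/(d-1)$. So either $d=2$, where $\boxplus_p=\oplus_p$, or $(d,p)=(3,1)$.

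(b) Tangency for $A=B=I$ forces $q=p$. Tangency for non-proportional $A,B$ then forces $\theta=1$ in the use of Lemma 1 for (13). This leaves only the two stated cases, and $A+B$ gives the $2$-sum exactly.

Now let $d=3$, $M=\Psi_1(A)$ and $N=\Psi_1(B)$. Let $\lambda$ be the middle eigenvalue of $M^{-1}N$. The quadratic form of $N-\lambda M$ is $\ell_1^2-\ell_2^2$ for two linear forms, either of which may be zero. It therefore vanishes on a plane $y^\perp\subseteq\{\ell_1=\ell_2\}$. For this $y$, we have $V^\top NV=\lambda V^\top MV$ in (12), and Lemma 1 gives equality in (13).

(c) Every listed rule other than $A+B$ has $q<2$. Take $B=\operatorname{diag}(1,\dots,1,\varepsilon)$ with $\varepsilon\to0$. Then

$$\Phi_q(B)_{11}=\varepsilon^{\frac{q-2}{2d}}\to\infty,\qquad\Psi_q(B)_{dd}=\varepsilon^{\frac{q+2}{2d}-1}\to\infty.$$

Since $\rho(I*B)^{qd}$ equals $\det(I+\Phi_q(B))$ or $\det(I+\Psi_q(B))$, the claim follows.

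(d) This follows from the first inequality in (13), because $q\le2$. ∎

**Remark 2.** The smallest ellipsoid by volume containing the $p$-sum defines a covariant rule that is exact on balls and has bounded volume on bounded inputs. By (a) and (c), it fails to be associative for every $p\ne2$ and every $d\ge2$. For $p<2$, part (c) says more: under Assumption 1, no associative, covariant outer rule comes within any constant factor of the minimum volume, even for two summands.

## V. Algorithms and Applications

### A. Computing the Outer Ellipsoid

To combine $n$ ellipsoids, one applies (7) to each, adds the results in any order, and applies (8) once. This takes $\mathcal O(nd^3)$ operations and involves no optimization. Partial results can be merged without any data beyond the ellipsoids themselves. A summand can also be removed later, by subtracting its transformed matrix.

### B. Application to Reachability Analysis for Linear Systems

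Consider the system

$$x(t+1)=Fx(t)+w(t),\qquad x(0)\in\mathcal E(Q_0),\quad w(t)\in\mathcal E(W),$$

with $F$ invertible and $Q_0,W\in\mathbb S^d_+$. Any $1$-outer rule encloses the reach set at time $t$ in $\mathcal E(Q(t))$, where

$$Q(t+1)=F[Q(t)]*W,\qquad Q(0)=Q_0. \tag{20}$$

For an associative, covariant rule, this equals the result of first propagating all $t+1$ summands to time $t$ and then combining them. Let $r_1\ge\dots\ge r_d>0$ be the moduli of the eigenvalues of $F$.

**Theorem 4.** There is an associative, covariant, $1$-outer rule satisfying Assumption 1 for which (20) stays bounded if and only if

$$r_1^{2d}<|\det F|,\qquad\text{or}\qquad d\ge3\ \text{ and }\ |\det F|<r_d^{\,d-1}. \tag{21}$$

Under the first condition, (20) converges for $\oplus_1$. Under the second, it converges for $\boxplus_{2/(d-1)}$.

*Proof.* By Theorem 3, only the rules in Theorem 1 need to be considered. Put $\bar r=|\det F|^{1/d}$. Let $M(t)$ and $N$ be the images of $Q(t)$ and $W$ under $\Phi_q$ or $\Psi_q$. By (10), recursion (20) becomes

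$$M(t+1)=\widetilde FM(t)\widetilde F^\top+N,$$

with $\widetilde F=\bar r^{(q-2)/2}F$ for $\oplus_q$, and $\widetilde F=\bar r^{(q+2)/2}F^{-\top}$ for $\boxplus_q$.

Since $N\succ0$, the sequence $M(t)$ converges in $\mathbb S^d_+$ if $\widetilde F$ has spectral radius below one, and is unbounded otherwise. In the second case, $M(t)\succeq N$ for $t\ge1$ shows that $\det M(t)$, and hence $\det Q(t)$, is unbounded.

Thus $\oplus_q$ gives a bounded sequence exactly when $r_1^2<\bar r^{\,2-q}$, and $\boxplus_q$ exactly when $\bar r^{\,2+q}<r_d^2$. Since $r_d\le\bar r\le r_1$, each condition forces $\bar r<1$. Each is therefore weakest at the largest admissible $q$. This is $q=1$ for $\oplus_q$, and $q=2/(d-1)$ for $\boxplus_q$ when $d\ge3$. For $d=2$ the families coincide. Substituting these values gives (21). ∎

## VI. Examples and Quality of Approximation

### A. Examples

Let $d=3$, $p=1$, $A=I$ and $B=\operatorname{diag}(4,1,\frac14)$. Then

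$$A\oplus_1B=\Big(\frac{25}2\Big)^{1/3}\operatorname{diag}\Big(5,2,\frac54\Big),\qquad A\boxplus_1B=\operatorname{diag}\Big(10,\frac{25}4,\frac52\Big).$$

Both have $5/4$ times the volume of the best classical bound, $Q(\beta)=\operatorname{diag}(10,4,\frac52)$ at $\beta=1$. The second touches the Minkowski sum in the direction $y=(1,0,2)^\top$, where both support functions equal $2\sqrt5$.

In the plane, (21) reads $r_1^3<r_2$. So for the stable matrix $F=\operatorname{diag}(0.9,0.7)$, every rule covered by Theorem 4 gives unbounded enclosures, although the true reach sets are bounded. In $\mathbb R^3$ the two conditions in (21) are independent. The matrix $\operatorname{diag}(0.5,0.5,0.2)$ satisfies only the first, and $\operatorname{diag}(0.9,0.5,0.5)$ satisfies only the second.

### B. Quality of Approximation

The large errors in Theorem 3(c) come from summands of very different shapes. When the shapes are close, the error of (1) is of second order, whatever the number and sizes of the summands.

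**Proposition 1.** Let $1\le p\le2$. Suppose that $Q_1,\dots,Q_n$ have condition numbers at most $\kappa$ in some common coordinate system. Let $\mathcal K$ be the $p$-sum of the $\mathcal E(Q_i)$, and let $Q$ be given by (1). Then

$$\mathcal K\subseteq\mathcal E(Q)\subseteq\exp\Big(\frac{(2-p)(1+2p)}{16p}\log^2\kappa\Big)\,\mathcal K.$$

*Proof.* The first inclusion follows from Theorem 1 by induction. For the second, use the stated coordinates, scaled so that the weights $w_i=\rho(Q_i)^p$ sum to one. Put $\ell=\log\kappa$, $\theta=p/2$ and $M=\sum_iw_i\widehat Q_i$.

We use Hoeffding's bound [19]: if a random variable $\xi$ takes values in an interval of length $L$, then $\Lambda(s)=\log\mathbb Ee^{s\xi}$ satisfies $\Lambda''\le L^2/4$.

The logarithms of the eigenvalues of $\widehat Q_i$ have mean zero and lie in an interval of length $\ell$. Hence $\operatorname{tr}\widehat Q_i/d\le e^{\ell^2/8}$, and so $(\det M)^{1/d}\le\operatorname{tr}M/d\le e^{\ell^2/8}$.

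For a unit vector $y$, let $\xi$ take the value $\log(y^\top\widehat Q_iy)\in[-\ell,\ell]$ with probability $w_i$. The function $\Lambda(s)-\ell^2s^2/2$ is concave and vanishes at $0$. Therefore $\theta\Lambda(1)-\Lambda(\theta)\le\theta(1-\theta)\ell^2/2$. By (12),

$$p\log\frac{h_Q(y)}{h_{\mathcal K}(y)}=\frac{1-\theta}d\log\det M+\theta\Lambda(1)-\Lambda(\theta)\le\frac{(1-\theta)(1+4\theta)}8\,\ell^2.$$

This is the claimed bound. ∎

## VII. Conclusions

Independence of order and coordinates, together with exactness on balls, determines the outer ellipsoid of a $p$-sum. There is one rule for $1\le p\le2$, none for $p>2$, and one additional, tangent rule for Minkowski sums in three dimensions. These rules have closed forms and make the reach set recursion linear. For $p<2$ they are accurate for summands of similar shape, but their volume is unbounded as a summand flattens, and the classification shows that this cannot be avoided. It remains open how far the picture changes if a fixed number of auxiliary parameters may be carried along with each ellipsoid.

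## Appendix: The Rule on Balls

The following result goes back to Bohnenblust [15], Aczél and Pearson [16]; see [9, Section 3] for its history. We include a proof for completeness.

**Proposition 2.** Let $m:(0,\infty)^2\to(0,\infty)$ be continuous, associative and homogeneous of degree one, with $m(1,1)\ne1$. Then $m(a,b)=(a^q+b^q)^{1/q}$ for some $q\ne0$.

*Proof.* Define $q$ by $m(1,1)=2^{1/q}$, and put $a\odot b=m(a^{1/q},b^{1/q})^q$. This operation is continuous, associative and homogeneous, with $1\odot1=2$.

The set $\mathcal N=\{b:1\odot b=1\}$ is closed. If $b,b'\in\mathcal N$, then $1\odot bb'=1\odot b\odot bb'=1\odot b=1$. Also $1\odot2b=1\odot b\odot b=1$ and $2\odot b=1\odot1\odot b=2$. So $\mathcal N$ is stable under products, doubling and halving.

If $b\in\mathcal N$, then the numbers $b^n2^k$, with $n\ge1$ and $k\in\mathbb Z$, lie in $\mathcal N$. By Dirichlet's approximation theorem they come arbitrarily close to $1$. But $1\notin\mathcal N$, so $\mathcal N$ is empty. By continuity $1\odot b>1$ for all $b$, and hence $a\odot b>a$.

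Let $\nu(n)$ be the $n$-fold $\odot$-sum of $1$. Then $\nu$ is strictly increasing, $\nu(nk)=\nu(n)\nu(k)$ and $\nu(2)=2$. Comparing $n^j$ with powers of $2$ as $j\to\infty$ gives $\nu(n)=n$. So $n\odot k=n+k$ for positive integers. Homogeneity and continuity extend this to all positive reals. ∎
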